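\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\title{Sign-constrained least squares estimation:\\ the worst-case error for every noise distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\mb}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\maketitle

\begin{abstract}
Non-negative least squares can estimate a sparse regression vector without a tuning parameter. Meinshausen bounded its $\ell_1$-error for Gaussian noise under a compatibility condition, a positive eigenvalue condition and a lower bound on the non-zero coefficients. We determine the worst-case error under the two design conditions alone. For every distribution of the i.i.d.\ noise with mean zero and finite variance, we prove upper and lower bounds that agree up to a universal constant. The design conditions enter through $m=s/\phi+1/\nu$, where $s$ is the sparsity and $\phi,\nu$ are the constants in the two conditions. The noise enters through the expected maxima of its squares. For sub-Gaussian noise, $p$ variables and $n$ samples, the error is of order $m\sqrt{\log(p/m)/n}$ in the sparse regime, and we find its exact asymptotic constant. For noise with $q>2$ moments it is at most of order $m(p/m)^{1/q}/\sqrt n$ on every admissible design, a polynomial gain over the usual argument. Compatibility is needed only on the cone with parameter $\nu^{-1/2}$, and no smaller parameter suffices.
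\end{abstract}

\section{Introduction}

A regression with more variables than observations cannot be fitted reliably without some restriction on the coefficients. The usual remedy is a penalty, as in the \emph{Lasso} \citep{tibshirani}. Its theory is by now quite precise. For $s$ non-zero coefficients among $p$ and sample size $n$, a well-tuned Lasso and the \emph{Slope} estimator attain the optimal $\ell_1$-rate $s\sqrt{\log(ep/s)/n}$ under restricted eigenvalue conditions \citep{blt}.

When the signs of the coefficients are known, they can take the place of the penalty. This effect goes back at least to \citet{donoho}, and it was established for high-dimensional regression by \citet{m12,m13} and, independently, by \citet{sh}. Given a response $\mb Y\in\R^n$ and an $n\times p$ design matrix $\mb X$, a non-negative least squares (NNLS) estimator is any
\begin{equation}\label{eq:nnls}
\hat\beta\;\in\;\mbox{argmin}\big\{\|\mb Y-\mb X\beta\|_2^2:\ \beta_k\ge0\mbox{ for all }k\big\}.
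\end{equation}
Other sign patterns reduce to this one by changing the signs of columns.

Our starting point is Theorem~1 of \citet{m12}. It assumes Gaussian noise with variance $\sigma^2$, a \emph{Positive Eigenvalue Condition} with constant $\nu$, a \emph{Compatibility Condition} with constant $\phi$ and cone parameter $L=4/\nu$, and non-zero coefficients that are not too small. It states that, with probability at least $1-\eta$,
\begin{equation}\label{eq:old}
\|\hat\beta-\beta^*\|_1\le K_{p,\eta}\Big(\frac5\nu+\frac4{\sqrt\phi}\Big)\frac{s\sigma}{\sqrt n},
\qquad K_{p,\eta}^2=2\log\frac{\sqrt2\,p}{\sqrt\pi\,\eta}.
\end{equation}
The power of $\phi$ here has to be corrected to $1/\phi$; see Remark~\ref{rem:old}. Our comments on this formula concern the preprint, which was revised for publication.

\citet{sh} allow sub-Gaussian noise and arbitrarily small coefficients. Under a restricted eigenvalue condition with $L=3/\nu$, their $\ell_1$-bound is of order $\nu^{-2}s\sqrt{\log(p)/n}$ divided by the restricted eigenvalue. \citet{kt} obtain a bound of the same form under compatibility with $L=3/\nu$, and cover general convex losses. For least squares, all these results control the noise through $\|\mb X^T\eps\|_\infty$. A separate line of work treats arbitrary noise vectors under a null space property \citep{kj,pbj}. Those bounds are proportional to the norm of the entire noise vector, so they do not give consistency at a fixed noise variance.

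We ask how large the error can be under the two design conditions, and answer the question up to a universal constant for each noise distribution with finite variance. For each sub-Gaussian distribution we also find the asymptotic constant. To our knowledge, neither a matching lower bound nor this constant was available even for Gaussian noise.

Some related results should be mentioned. \citet{bellec} bounds the localized Gaussian width of a convex hull. Together with Lemma~\ref{lem:cone} below, his bound would give the order of our upper bound for Gaussian noise, though not the constant. \citet{ccnt} find the optimal rates under polynomial and exponential tails in the sparse sequence model, where the design is the identity. \citet{hw} study the effect of heavy tails on least squares with random design. Borrowed proof techniques are credited where they are used.

Section~\ref{sec:notation} introduces the design conditions and a measure of the size of the noise. The theorems follow in Section~\ref{sec:main}, and Section~\ref{sec:num} evaluates the bounds in an example. The proofs are collected in the appendix.

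\section{Notation and Assumptions}\label{sec:notation}

Let $\mb Y=\mb X\beta^*+\eps$, where $\eps_1,\ldots,\eps_n$ are i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$. The vector $\beta^*$ is non-negative and vanishes outside a set $S$ of size $s$, with $1\le s<p$. We put $N=S^c$, and $\beta_S$ denotes $\beta$ with the entries outside $S$ set to zero. The design is deterministic and its columns have Euclidean norm $\sqrt n$, so that $\hat{\mb\Sigma}=\mb X^T\mb X/n$ has unit diagonal. The theorems hold for every measurable choice of a minimizer in (\ref{eq:nnls}). The letter $C$ denotes universal constants.

\subsection{Compatibility Condition}

We use the condition of \citet{vdgb} in the normalization of \citet{m12}.

\begin{assumption}[Compatibility Condition]\label{ass:comp}
For some $\phi>0$,
\[ s\,\beta^T\hat{\mb\Sigma}\beta\ge\phi\|\beta\|_1^2\qquad\mbox{whenever }\ \|\beta_N\|_1\le L\|\beta_S\|_1 .\]
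\end{assumption}

A smaller value of $L$ makes the assumption weaker, and can only increase the best constant $\phi$.

\subsection{Positive eigenvalue condition}

The second condition is called the self-regularizing property by \citet{sh}.

\begin{assumption}[Positive Eigenvalue Condition]\label{ass:pos}
For some $\nu>0$, we have $\beta^T\hat{\mb\Sigma}\beta\ge\nu\|\beta\|_1^2$ for all $\beta$ with non-negative entries.
\end{assumption}

It holds, for instance, if no entry of $\hat{\mb\Sigma}$ is smaller than $\nu$. From now on,
\begin{equation}\label{eq:m}
L:=\nu^{-1/2},\qquad m:=\frac s\phi+\frac1\nu,\qquad D:=m\log\Big(1+\frac{2p}m\Big),\qquad r:=\min(n,p).
\end{equation}
We write $\mathcal P=\mathcal P(n,p,s,\phi,\nu)$ for the set of pairs $(\mb X,\beta^*)$ that satisfy both assumptions with this $L$. The number $m$ acts as an effective sparsity.

\begin{remark}\label{rem:L}
The value of $L$ cannot be lowered. Let $\nu<1$, $p=3$ and $S=\{1\}$. For orthonormal vectors $w,e$, let the columns of $\mb X/\sqrt n$ be $w$ and $\sqrt\nu\,w\pm\sqrt{1-\nu}\,e$. Projecting onto $w$ shows that Assumption~\ref{ass:pos} holds. It also shows that Assumption~\ref{ass:comp} holds for each cone parameter $L'<\nu^{-1/2}$, with constant $(1-L'\sqrt\nu)^2/(1+L')^2$. However, the first column is a positive combination of the other two. So (\ref{eq:nnls}) always has a solution with $\hat\beta_1=0$, however large $\beta_1^*$ is.
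\end{remark}

Our upper bounds hold for all values of the parameters. The lower bounds are proved in the range
\begin{equation}\label{eq:range}
\nu\le1/2,\qquad \phi\le\nu/8,\qquad r\ge\max(2s,24).
\end{equation}

\begin{remark}
In sparse problems the restriction on $\phi$ is automatic up to a constant factor. Average Assumption~\ref{ass:comp} over vectors with independent random signs and with entries of size $1/s$ on $S$ and $L/(p-s)$ on $N$. This gives $\phi\le\nu+s/(p-s)$. Hence $\phi\le2\nu$ whenever $\mathcal P$ is non-empty and $p-s\ge2m$.
\end{remark}

\subsection{Size of the noise}

For an infinite i.i.d.\ sequence with the distribution of the noise, define
\begin{equation}\label{eq:psi}
\mu_j:=\E\max_{i\le j}\eps_i^2,\qquad
\Psi^2:=\sup_{j\ge1}\ \mu_j\,\min\Big\{\frac rj,\ \frac D{\log(ej)}\Big\}.
\end{equation}
Since $\mu_1=\sigma^2$ and $\mu_j\le j\sigma^2$, we have $\sigma^2\min(r,D)\le\Psi^2\le\sigma^2r$. In particular $\Psi^2=\sigma^2r$ if $D\ge r$. In the examples we take $D<r$. The two terms in the minimum then cross at $j\asymp(r/D)\log(er/D)$.

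\paragraph{Example I: Gaussian noise.} Here $\mu_j\asymp\sigma^2\log(ej)$, so that $\Psi^2\asymp\sigma^2D$.

\paragraph{Example II: Laplace noise.} Here $\mu_j\asymp\sigma^2\log^2(ej)$, so that $\Psi^2\asymp\sigma^2D\log(er/D)$.

\paragraph{Example III: polynomial tails.} Suppose that $\P(|\eps_1|>t)\asymp t^{-q}$ for large $t$, with $q>2$. Then $\mu_j\asymp j^{2/q}$ and
\[ \Psi^2\asymp r^{2/q}\Big(\frac D{\log(er/D)}\Big)^{1-2/q},\]
with constants that depend on the distribution. For $p\le n$ this is of order $m(p/m)^{2/q}$, and for $p>n$ it is at most of that order. The upper estimate needs only $\E|\eps_1|^q<\infty$, because $\mu_j\le(j\,\E|\eps_1|^q)^{2/q}$.

\section{Main Results}\label{sec:main}

The first theorem identifies $\Psi\sqrt{m/n}$ as the worst-case $\ell_1$-error of NNLS.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds for every noise distribution with mean zero and finite variance. For all $(\mb X,\beta^*)\in\mathcal P$,
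\begin{equation}\label{eq:upper}
\E\|\hat\beta-\beta^*\|_1^2\;\le\;C\,\frac{m\Psi^2}n .
\end{equation}
If the parameters satisfy (\ref{eq:range}), then also
\begin{equation}\label{eq:lower}
\sup_{(\mb X,\beta^*)\in\mathcal P}\E\|\hat\beta-\beta^*\|_1^2\;\ge\;\frac1C\,\frac{m\Psi^2}n .
\end{equation}
\end{theorem}

No lower bound on the non-zero coefficients is assumed, and both statements allow $p$ to be arbitrarily large compared with $n$.

For comparison, the usual argument through the largest correlation gives
\begin{equation}\label{eq:max}
\|\hat\beta-\beta^*\|_1\le m\,\|\mb X^T\eps\|_\infty/n
\end{equation}
once it is combined with our Lemma~\ref{lem:cone}; see (\ref{eq:basic}) below. In Example~III with $p\le n$, the right-hand side can be of order $mp^{1/q}/\sqrt n$. Theorem~\ref{thm:main} gains the factor $m^{1/q}$ and shows that nothing more can be gained. For fixed $\phi$ and $\nu$, the resulting factor $(p/s)^{1/q}$ is the one that \citet{ccnt} obtain for the identity design, with a penalty adapted to $q$. NNLS obtains it on every design in $\mathcal P$ without knowing $q$, $s$ or $\sigma$.

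For light tails there is an explicit bound in probability. We call the noise sub-Gaussian with parameter $\tau$ if $\E\exp(t\eps_1)\le\exp(\tau^2t^2/2)$ for all real $t$. Gaussian noise has $\tau=\sigma$.

\begin{theorem}\label{thm:subg}
Let the noise be sub-Gaussian with parameter $\tau$, let $(\mb X,\beta^*)\in\mathcal P$ and let $0<\eta<1$. With probability at least $1-\eta$,
\begin{equation}\label{eq:subg}
\|\hat\beta-\beta^*\|_1\;\le\;\frac{\tau m}{\sqrt n}\left(\sqrt{2\log\Big(1+\frac{2p}m\Big)}+\sqrt{2+\frac{2\log(1/\eta)}m}\;\right).
\end{equation}
\end{theorem}

Compared with $K_{p,\eta}$, the logarithm now involves $p/m$ in place of $p$, and $\log(1/\eta)$ is divided by $m$. The order of the bound is therefore unchanged for $\eta$ as small as $e^{-D}$. A consequence for variable selection is the following.

\begin{corollary}
In the setting of Theorem~\ref{thm:subg}, suppose that $\min_{k\in S}\beta_k^*$ exceeds the right-hand side of (\ref{eq:subg}). Then, with probability at least $1-\eta$, the $s$ largest entries of $\hat\beta$ are those indexed by $S$.
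\end{corollary}

Indeed, $\hat\beta_k-\hat\beta_{k'}\ge\beta_k^*-\|\hat\beta-\beta^*\|_1$ for all $k\in S$ and $k'\in N$.

We next give the exact constant. Put
\begin{equation}\label{eq:m0}
a:=(1+L)\sqrt\phi,\qquad b:=\sqrt{1-a^2},\qquad m_0:=\frac1\nu\Big(1+\frac{sb^2}{a^2}\Big).
\end{equation}
Note that $\nu a^2=(1+\sqrt\nu)^2\phi$ lies between $\phi$ and $4\phi$. Under (\ref{eq:range}) we therefore have
\begin{equation}\label{eq:m0m}
a^2\le1/2\le b^2\qquad\mbox{and}\qquad\max(2,m/8)\le m_0\le m .
\end{equation}

\begin{theorem}\label{thm:const}
Fix a sub-Gaussian noise distribution, and let $\tau$ be its smallest sub-Gaussian parameter. Let $(n,p,s,\phi,\nu)$ run through a sequence that satisfies (\ref{eq:range}) and along which $m$, $p/m$ and $n/D$ tend to infinity. Put
\[ T:=\tau\sqrt{1-\nu}\,\Big(1+\frac{\sqrt\nu}b\Big)\,m_0\sqrt{\frac{2\log(p/m)}n}.\]
Then, for every fixed $x>0$,
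\[ \sup_{(\mb X,\beta^*)\in\mathcal P}\P\big(\|\hat\beta-\beta^*\|_1>xT\big)\;\longrightarrow\;
\begin{cases}1&\mbox{if }x<1,\\ 0&\mbox{if }x>1.\end{cases}\]
\end{theorem}

The constants $\phi$ and $\nu$ may be fixed or may vary along the sequence. If $\nu\to0$ and $\phi/\nu\to0$, then $T\sim\tau m\sqrt{2\log(p/m)/n}$. The leading constant in (\ref{eq:subg}) is thus optimal for each sub-Gaussian distribution. The worst case is governed by $\tau$, which can be much larger than $\sigma$.

\begin{remark}\label{rem:old}
Take Gaussian noise, $s=1$, $\nu=1/2$, $n=p=\lceil m^2\rceil$ and $\phi\to0$. The proof of Theorem~\ref{thm:const} gives designs on which the error is of order $\phi^{-1}\sigma\sqrt{\log(p)/n}$ with probability tending to one, for all sufficiently large $\beta_1^*$. By (\ref{eq:anyL}) below, these designs also satisfy compatibility with cone parameter $4/\nu=8$ and constant $\phi/81$. So (\ref{eq:old}) cannot hold with $\phi^{-1/2}$. The square root enters in the passage from (12) to (13) in \citet{m12}, where the argument yields $\phi^{-1}$.
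\end{remark}

The prediction error is determined in the same way.

\begin{theorem}\label{thm:pred}
For every noise distribution with mean zero and finite variance, and all $(\mb X,\beta^*)\in\mathcal P$,
\[ \E\|\mb X(\hat\beta-\beta^*)\|_2^2\le C\Psi^2 .\]
Under (\ref{eq:range}), the supremum of the left-hand side over $\mathcal P$ is at least $\Psi^2/C$. For sub-Gaussian noise with parameter $\tau$, with probability at least $1-\eta$,
\begin{equation}\label{eq:pred}
\|\mb X(\hat\beta-\beta^*)\|_2\le\tau\Big(\sqrt{2D}+\sqrt{2m+2\log(1/\eta)}\Big).
\end{equation}
\end{theorem}

\section{Numerical Results}\label{sec:num}

We evaluate the bounds for Gaussian noise and the equicorrelated design $\hat{\mb\Sigma}=(1-\nu)\mb I+\nu\mb 1\mb 1^T$. No simulation is involved. Both assumptions hold, with $\phi=(1-\nu)/(1+L)^2$, so that $m\le9s/\nu$ for $\nu\le1/2$. The restricted eigenvalue is $1-\nu$ for $s\ge2$, and Theorem~2 of \citet{sh} gives the $\ell_1$-bound
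\[ \frac{2(1+3/\nu)^2}{1-\nu}\Big(\sqrt{2\log p}+\sqrt{2\log(2/\eta)}\Big)\frac{s\sigma}{\sqrt n}.\]
The table shows the bounds in units of $\sigma/\sqrt n$ for $s=100$, $p=10^6$ and $\eta=0.05$. In (\ref{eq:max}) we use the union bound $\|\mb X^T\eps\|_\infty\le\sigma\sqrt{2n\log(2p/\eta)}$.
\begin{center}
\begin{tabular}{c|ccc}
$\nu$ & \citet{sh} & Inequality (\ref{eq:max}) & Theorem~\ref{thm:subg}\\ \hline
$1/4$ & $3.6\cdot10^5$ & $7.1\cdot10^3$ & $6.3\cdot10^3$\\
$1/16$ & $4.1\cdot10^6$ & $1.6\cdot10^4$ & $1.4\cdot10^4$
\end{tabular}
\end{center}
For Gaussian noise at these sizes, most of the gain comes from the treatment of the design in Lemma~\ref{lem:cone}. The treatment of the noise matters more for small $\eta$, for $m$ close to $p$, and for heavy tails.

\section{Discussion}

Under the Compatibility and Positive Eigenvalue Conditions, the worst-case $\ell_1$-error of NNLS is of order $\Psi\sqrt{m/n}$ for every noise distribution with finite variance. In the range (\ref{eq:range}), a bound of smaller order would therefore require further assumptions. For sub-Gaussian noise the same is true of the leading constant.

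The lower bounds have three limits. They concern NNLS and not all estimators. They concern the least favourable design, and a particular design may be much less sensitive to heavy tails. Finally, they do not cover $\nu>1/2$, where the factor $\sqrt{1-\nu}$ in Theorem~\ref{thm:const} suggests a further gain as $\nu$ approaches one.

\section{Appendix: Proofs}

We write $\|\cdot\|$ for the Euclidean norm. Let $\mb U=\mb X/\sqrt n$, with unit columns $u_1,\ldots,u_p$, and put
\[ \hat\theta:=\sqrt n(\hat\beta-\beta^*),\qquad v:=\mb U\hat\theta=\mb X(\hat\beta-\beta^*),\qquad\lambda:=\sqrt{2\log(1+2p/m)} .\]
Thus $\hat\theta_N\ge0$ and $m\lambda^2=2D$. The optimality conditions for (\ref{eq:nnls}) are
\begin{equation}\label{eq:kkt}
\ip{u_k}{\eps-v}\le0\quad\mbox{for all }k,\qquad\mbox{with equality if }\hat\beta_k>0 .
\end{equation}
They imply $\ip v{\eps-v}=-\ip{\mb X\beta^*}{\eps-v}\ge0$. Together with Lemma~\ref{lem:cone}, this gives
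\begin{equation}\label{eq:basic}
\|v\|^2\le\ip\eps v\qquad\mbox{and}\qquad\|\hat\theta\|_1\le\sqrt m\,\|v\| .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Upper bound.} By (\ref{eq:basic}), it suffices to show
\begin{equation}\label{eq:v}
\E\|v\|^2\le C\Psi^2 .
\end{equation}
Let $\Pi$ be the orthogonal projection onto the column space of $\mb U$, whose dimension is at most $r$. If $r\le D$, then $\E\|v\|^2\le\E\|\Pi\eps\|^2\le\sigma^2r=\Psi^2$.

Suppose that $D<r$. As a function of $m$, the quantity $D$ is increasing and equals $p\log3>r$ at $m=p$. Hence $m<p$, and so $m\le D$. Split each noise variable as in Lemma~\ref{lem:split}, to obtain $\eps=\eps'+\eps''$. The entries of $\eps'$ are independent and sub-Gaussian with parameter $\tau'=C\Psi/\sqrt D$. The entries of $\eps''$ are independent and centered, so $\E\|\Pi\eps''\|^2\le2\Psi^2$. Apply Lemma~\ref{lem:round} to $\mb U$ and $\eps'/\tau'$. With (\ref{eq:basic}) we get
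\[ \|v\|^2\le\ip{\eps'}v+\ip{\Pi\eps''}v\le\Big(\tau'\big(\lambda\sqrt m+\Delta\big)+\|\Pi\eps''\|\Big)\|v\| .\]
Since $m\lambda^2=2D$ and $\E\Delta^2\le2m\le2D$, inequality (\ref{eq:v}) follows.

\paragraph{Lower bound.} Let $\mathcal R:=\sup_{\mathcal P}\E\|\hat\theta\|_1^2$. We use the designs of Lemma~\ref{lem:design} as follows. Let $\mathcal Z$ be a set allowed there, and let $g\ge0$ be a measurable function. Suppose that, for any weights $\omega_z\ge0$ with sum $A$, the inequalities
\begin{equation}\label{eq:feas}
\Big\langle z,\ \tilde\eps-\sum_{z'\in\mathcal Z}\omega_{z'}z'\Big\rangle\le\frac A{m_0}\qquad\mbox{for all }z\in\mathcal Z
\end{equation}
imply $A\ge g(\tilde\eps)$. Lemma~\ref{lem:design} then gives $\|\hat\theta\|_1\ge g(\tilde\eps)$ on the event $\{\zeta\ge0,\ \sqrt m\|\eps\|<\beta_0\sqrt n\}$. Let $\beta_0\to\infty$. Monotone convergence and the independence of $\zeta$ and $\tilde\eps$ give
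\begin{equation}\label{eq:principle}
\mathcal R\ge\tfrac12\,\E g(\tilde\eps)^2 .
\end{equation}

Put
\[ B:=\min\Big(\lfloor m_0\rfloor,\Big\lfloor\frac r{24}\Big\rfloor\Big),\qquad d:=\Big\lfloor\frac r{24B}\Big\rfloor,\qquad J:=\Big\lfloor\frac p{24B}\Big\rfloor,\qquad\gamma:=\frac12\sqrt{\frac B{m_0}} .\]
Then $B\ge1$ and $1\le d\le J$. We use two sets $\mathcal Z$. Each lies in a space of dimension at most $B(d+2)\le r/8\le n-s-2$. Each has at most $2BJ+4B\le p/4\le(p-s)/2$ elements, of squared norm at most $2\gamma^2\le1/2\le1-\nu$. So both are allowed in Lemma~\ref{lem:design}.

\emph{Step 1: the contribution of the variance.} Let $\mb O$ be an orthogonal $B\times B$ matrix, and let $\mathcal Z$ consist of the columns of $\gamma\mb O$ and their negatives. By (\ref{eq:feas}), every entry of $\mb O^T(\tilde\eps-\sum_z\omega_zz)$ is at most $A/(\gamma m_0)$ in absolute value. Hence
\[ \|\mb O^T\tilde\eps\|_1\le\gamma A+\frac{BA}{\gamma m_0}=\frac52\sqrt{\frac B{m_0}}\;A .\]
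A uniform random unit vector in $\R^B$ has expected $\ell_1$-norm at least $\sqrt{2B/\pi}$, as one sees by writing a standard Gaussian vector in polar form. Averaging over $\mb O$ therefore shows that some fixed $\mb O$ satisfies $\E\|\mb O^T\tilde\eps\|_1^2\ge2B^2\sigma^2/\pi$. For this matrix, (\ref{eq:principle}) gives
\begin{equation}\label{eq:step1}
B\sigma^2\le20\,\mathcal R/m_0 .
\end{equation}

\emph{Step 2: the contribution of the tails.} Fitting a few large noise values need not cause a large $\ell_1$-error. We therefore give each column a second component, which the estimator can cancel only by using many further columns. The tool is the theorem of \citet{kashin}: there is a universal $\kappa>0$ such that, for every $B$, some $2B\times B$ matrix $\mb F$ with orthonormal columns $f_1,\ldots,f_B$ satisfies
\begin{equation}\label{eq:kashin}
\|\mb F\alpha\|_1\ge\kappa\sqrt B\,\|\alpha\|\qquad\mbox{for all }\alpha\in\R^B .
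\end{equation}

We work in $(\R^d)^B\times\R^{2B}$ and write $\tilde\eps=(\eps^{(1)},\ldots,\eps^{(B)},\eps^{(0)})$. Let $\mathcal T\subset\R^d$ be the set from Lemma~\ref{lem:block}. Put $\xi_\ell:=\max_{t\in\mathcal T}|\ip t{\eps^{(\ell)}}|$ for $1\le\ell\le B$, and $H:=\E\xi_1^2$. The set $\mathcal Z$ contains two kinds of vectors.
\begin{enumerate}
\item For each $\ell\le B$, each $t\in\mathcal T$ and each sign, the vector with $\pm\gamma t$ in the $\ell$-th copy of $\R^d$, with $\gamma f_\ell$ in $\R^{2B}$, and with zeros elsewhere.
\item The $2B$ coordinate vectors of $\R^{2B}$, multiplied by $\pm\gamma$.
\end{enumerate}

Assume (\ref{eq:feas}). Let $\alpha_\ell$ be the total weight on the vectors of the first kind with index $\ell$. Let $\rho$ be the component of $\tilde\eps-\sum_z\omega_zz$ in $\R^{2B}$. Put $y:=A/\sqrt{m_0}$, so that $A/(\gamma m_0)=2y/\sqrt B$ and $\gamma A=y\sqrt B/2$. For the vectors of the second and of the first kind, respectively, (\ref{eq:feas}) gives
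\[ \|\rho\|_\infty\le\frac{2y}{\sqrt B}\qquad\mbox{and}\qquad\xi_\ell\le\gamma\alpha_\ell+|\ip{f_\ell}\rho|+\frac{2y}{\sqrt B}.\]
Since the $f_\ell$ are orthonormal and $\|\rho\|\le2\sqrt2\,y$, it follows that $\|\xi\|\le\gamma\|\alpha\|+5y$.

The contribution of the vectors of the second kind equals $\eps^{(0)}-\rho-\gamma\mb F\alpha$, and its $\ell_1$-norm is at most $\gamma A$. By (\ref{eq:kashin}),
\[ \kappa\sqrt B\,\gamma\|\alpha\|\le\|\eps^{(0)}\|_1+\|\rho\|_1+\gamma A\le\sqrt B\Big(\sqrt2\,\|\eps^{(0)}\|+\frac92\,y\Big).\]
Thus $\|\xi\|\le C_1(\|\eps^{(0)}\|+y)$ for a universal $C_1$. We may therefore use (\ref{eq:principle}) with $g=\sqrt{m_0}\,(\|\xi\|/C_1-\|\eps^{(0)}\|)_+$. Together with (\ref{eq:step1}), this yields
\begin{equation}\label{eq:step2}
BH=\E\|\xi\|^2\le2C_1^2\big(2B\sigma^2+2\mathcal R/m_0\big)\le C\,\mathcal R/m_0 .
\end{equation}

\emph{Step 3: comparison with $\Psi$.} If $B=\lfloor r/24\rfloor$, then $\Psi^2\le\sigma^2r\le48B\sigma^2$, and we apply (\ref{eq:step1}). Otherwise $B=\lfloor m_0\rfloor$, and $m/16\le B\le m$ by (\ref{eq:m0m}). Moreover $r\le48Bd$ and $p\le48BJ$, so that
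\[ D\le16B\log(1+96J)\le80B\log(eJ).\]
Lemma~\ref{lem:block} now gives $\Psi^2\le1200\,BH$, and we apply (\ref{eq:step2}). In both cases $m_0\Psi^2\le C\mathcal R$. Since $m_0\ge m/8$, this proves (\ref{eq:lower}). \qed

\subsection{Proof of Theorem~\ref{thm:subg}}

Apply Lemma~\ref{lem:round} to $\mb U$ and $\eps/\tau$. With (\ref{eq:basic}) this gives $\|v\|\le\tau(\lambda\sqrt m+\Delta)$. By Markov's inequality, $\Delta^2\le2m+2\log(1/\eta)$ with probability at least $1-\eta$. This proves (\ref{eq:pred}). Multiplying by $\sqrt{m/n}$ and using (\ref{eq:basic}) again gives (\ref{eq:subg}). \qed

\subsection{Proof of Theorem~\ref{thm:const}}

Along the sequence, $\lambda^2\sim2\log(p/m)\to\infty$ and $s\le m=o(r)$.

\paragraph{Upper bound.} All error terms in this part are uniform over $\mathcal P$. The constant $K$ of Lemma~\ref{lem:fine} satisfies $K\sim s/a^2$. We have $1+s/a^2-s=\nu m_0$ and $s/a^2\le\nu m_0/b^2\le2\nu m_0$. That lemma therefore gives
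\begin{equation}\label{eq:fine}
\|\hat\theta_N\|_1\le(1+o(1))\sqrt{m_0}\,\|v\|,\qquad\|\hat\theta_S\|_1\le(1+o(1))\frac{\sqrt\nu}b\sqrt{m_0}\,\|v\| .
\end{equation}

As in \citet{sh}, let $\bar u$ be the point of smallest norm in the convex hull of the $u_k$, and put $w=\bar u/\|\bar u\|$. Then $\ip w{u_k}\ge\|\bar u\|\ge\sqrt\nu$ for all $k$. Let $\Pi$ now be the orthogonal projection onto the span of $w$ and the $u_k$ with $k\in S$. The columns of $\mb G:=(\mb I-\Pi)\mb U/\sqrt{1-\nu}$ have norm at most one, and $(\mb I-\Pi)v=\sqrt{1-\nu}\,\mb G\hat\theta_N$. Lemma~\ref{lem:round} for $\mb G$ and $\eps/\tau$ gives
\[ \|v\|^2\le\ip\eps v\le\|\Pi\eps\|\,\|v\|+\tau\sqrt{1-\nu}\,\lambda\|\hat\theta_N\|_1+\tau\Delta\|v\| .\]
Here $\E\|\Pi\eps\|^2\le\sigma^2(s+1)$ and $\E\Delta^2\le2m$, and both are $o(m_0\lambda^2)$. The first inequality in (\ref{eq:fine}) thus yields
\[ \|v\|\le(1+o_P(1))\,\tau\sqrt{1-\nu}\,\lambda\sqrt{m_0}.\]
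Adding the two inequalities in (\ref{eq:fine}), we obtain $\|\hat\theta\|_1\le(1+o_P(1))\sqrt n\,T$.

\paragraph{Lower bound.} Fix $0<\tau'<\tau$ and $Q\ge1$. Take the integers $M,j$ and the sign given by Lemma~\ref{lem:cramer}, and put
\[ B:=\lceil Qm\rceil,\qquad k:=\Big\lfloor\frac{\log(p/(4B))}{\log j}\Big\rfloor ,\]
so that $2k\log j\sim\lambda^2$. Arrange $BkjM$ coordinates in $B$ blocks. Each block consists of $k$ groups, and each group of $j$ cells with $M$ coordinates. For each block and each choice of one cell from every group of that block, form the unit vector that equals $\pm(kM)^{-1/2}$ on the chosen cells, with the sign just fixed, and vanishes elsewhere. Let $\mathcal Z$ consist of these vectors multiplied by $\sqrt{1-\nu}$.

We have $|\mathcal Z|=Bj^k\le p/4$, and the dimension is $BkjM=O(D)=o(n)$. So Lemma~\ref{lem:design} applies eventually. Choose $\beta_0$ so large that $\P(\sqrt m\|\eps\|<\beta_0\sqrt n)\to1$.

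Let $\xi_\ell$ be the largest inner product of $\tilde\eps$ with one of the unit vectors of block $\ell$. It is $k^{-1/2}$ times a sum of $k$ independent copies of the maximum in Lemma~\ref{lem:cramer}. Hence the average $\bar\xi$ of $\xi_1,\ldots,\xi_B$ has mean at least $\tau'\sqrt{2k\log j}$ and variance $O(1/B)$.

Let $\alpha_\ell$ be the total weight in block $\ell$. Applying (\ref{eq:reduced}) to the maximizing vector of this block gives
\[ \sqrt{1-\nu}\,\xi_\ell\le\alpha_\ell+A/m_0+|\zeta|/\sqrt{m_0}.\]
Average over $\ell$, using $\sum_\ell\alpha_\ell=A$ and $B\ge Qm_0$. This gives $\sqrt{1-\nu}\,\bar\xi\le(1+1/Q)A/m_0+o_P(1)$, and so
\[ A\ge(1-o_P(1))\,\frac Q{Q+1}\,\tau'\sqrt{1-\nu}\;m_0\lambda .\]
By (\ref{eq:massS}), $\|\hat\theta\|_1\ge(1+\sqrt\nu/b)A-\|v\|/b$. By (\ref{eq:pred}) and $m\to\infty$, we have $\|v\|=O_P(\lambda\sqrt m)=o_P(m_0\lambda)$. Therefore
\[ \|\hat\theta\|_1\ge(1-o_P(1))\,\frac Q{Q+1}\,\frac{\tau'}\tau\,\sqrt n\,T .\]
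Given $x<1$, it remains to choose $Q$ and $\tau'$ with $Q\tau'>x(Q+1)\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:pred}}

The upper bound in expectation is (\ref{eq:v}), and (\ref{eq:pred}) was shown in the proof of Theorem~\ref{thm:subg}. The lower bound follows from (\ref{eq:lower}) and $\|v\|^2\ge\|\hat\theta\|_1^2/m$. \qed

\subsection{Lemmata}

\begin{lemma}\label{lem:cone}
Let Assumptions~\ref{ass:comp} and~\ref{ass:pos} hold with $L=\nu^{-1/2}$. Then every $\theta$ with $\theta_N\ge0$ satisfies $\|\theta\|_1\le\sqrt m\,\|\mb U\theta\|$.
\end{lemma}

\begin{proof}
If $\|\theta_N\|_1\le L\|\theta_S\|_1$, this follows from Assumption~\ref{ass:comp}. Otherwise let $t=L\|\theta_S\|_1/\|\theta_N\|_1\in[0,1)$, and write $\theta=\theta'+\theta''$ with $\theta'=\theta_S+t\theta_N$ and $\theta''=(1-t)\theta_N$. By Assumption~\ref{ass:pos} and the normalization of the columns,
\[ t\|\mb U\theta_N\|\ge t\sqrt\nu\,\|\theta_N\|_1=\|\theta_S\|_1\ge\|\mb U\theta_S\| .\]
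Hence $\ip{\mb U\theta'}{\mb U\theta_N}\ge0$, and so $\|\mb U\theta\|^2\ge\|\mb U\theta'\|^2+\|\mb U\theta''\|^2$. Assumption~\ref{ass:comp} applies to $\theta'$ and Assumption~\ref{ass:pos} to $\theta''$. By the Cauchy--Schwarz inequality,
\[ \|\theta\|_1=\|\theta'\|_1+\|\theta''\|_1\le\sqrt{s/\phi}\,\|\mb U\theta'\|+\sqrt{1/\nu}\,\|\mb U\theta''\|\le\sqrt m\,\|\mb U\theta\| .\qedhere\]
\end{proof}

The next proof rounds the coefficients at random and then sums over a lattice. The rounding is a form of Maurey's argument \citep{pisier}. Its combination with a weighted sum comes from the description length analysis of $\ell_1$-penalties in \citet{barron} and \citet{cb}.

\begin{lemma}\label{lem:round}
Let $\mb G$ be an $n\times p$ matrix with columns of norm at most one. Let $\xi$ be a random vector with $\E\exp\ip t\xi\le\exp(\|t\|^2/2)$ for all $t\in\R^n$. There is a random variable $\Delta\ge0$ with $\E\exp(\Delta^2/2)\le e^m$, and hence $\E\Delta^2\le2m$, such that almost surely
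\[ \ip\xi{\mb G\theta}\le\lambda\|\theta\|_1+\Delta\|\mb G\theta\|\qquad\mbox{for all }\theta\in\R^p .\]
\end{lemma}

\begin{proof}
Define $\Delta\ge0$, and $Z_{\mb k}$ for $\mb k\in\mathbb Z^p$, by
\[ \frac{\Delta^2}2=\sup_\theta\Big\{\ip\xi{\mb G\theta}-\frac12\|\mb G\theta\|^2-\lambda\|\theta\|_1\Big\},\qquad
Z_{\mb k}=\lambda\ip\xi{\mb G\mb k}-\frac{\lambda^2}2\|\mb G\mb k\|^2-\frac{\lambda^2}2\|\mb k\|_1 .\]
Fix $\xi$ and $\theta$. Round each $\theta_i/\lambda$ independently to one of the two neighbouring integers, keeping its mean. The resulting vector $\mb k$ satisfies $\lambda\E\mb k=\theta$, $\lambda\E\|\mb k\|_1=\|\theta\|_1$ and $\mathrm{Var}(k_i)\le|\theta_i|/\lambda$. Thus
\[ \lambda^2\E\|\mb G\mb k\|^2\le\|\mb G\theta\|^2+\lambda\|\theta\|_1 .\]
So the mean of $Z_{\mb k}$ over the rounding is at least the expression in braces, and $\Delta^2/2\le\sup_{\mb k}Z_{\mb k}$. Now take expectations over $\xi$. With $x=e^{-\lambda^2/2}=m/(m+2p)$,
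\[ \E e^{\Delta^2/2}\le\sum_{\mb k\in\mathbb Z^p}\E e^{Z_{\mb k}}\le\sum_{\mb k\in\mathbb Z^p}x^{\|\mb k\|_1}=\Big(\frac{1+x}{1-x}\Big)^p=\Big(1+\frac mp\Big)^p\le e^m .\]
Finally, suppose that $c:=\ip\xi{\mb G\theta}-\lambda\|\theta\|_1$ is positive. Then $\mb G\theta\ne0$. Maximizing over positive multiples of $\theta$ in the definition of $\Delta$ gives $c^2/\|\mb G\theta\|^2\le\Delta^2$.
\end{proof}

We now truncate the noise at the typical size of a maximum, a device that goes back to \citet{hj}.

\begin{lemma}\label{lem:split}
Suppose that $D<r$. Then $\eps_1=\eps_1'+\eps_1''$, where both terms are centered functions of $\eps_1$, the first is sub-Gaussian with parameter $C\Psi/\sqrt D$, and the second has variance at most $2\Psi^2/r$.
\end{lemma}

\begin{proof}
Let $j_0\ge2$ be the smallest $j$ with $r/j\le D/\log(ej)$, and put $c^2=8\Psi^2/D$. By (\ref{eq:psi}), we have $\mu_{j_0}\le j_0\Psi^2/r$, and $\mu_j\le\Psi^2\log(ej)/D$ for $j<j_0$. Since $\mu_{j_0}\le2\mu_{j_0-1}$, it follows that
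\begin{equation}\label{eq:muj}
4\mu_j\le c^2\log(ej)\qquad\mbox{for all }j\le j_0 .
\end{equation}
Let $\pi_j=\P(\eps_1^2>4\mu_j)$. Markov's inequality for the maximum gives $(1-\pi_j)^j\ge3/4$, and hence $\pi_j\le1/(3j)$.

Put $W=\eps_11\{\eps_1^2\le4\mu_{j_0}\}$, $\eps_1'=W-\E W$ and $\eps_1''=\eps_1-\eps_1'$. Restricting the maximum to the event that exactly one of $\eps_1^2,\ldots,\eps_{j_0}^2$ exceeds $4\mu_{j_0}$, we find
\[ \mu_{j_0}\ge j_0(1-\pi_{j_0})^{j_0-1}\,\E(\eps_1-W)^2\ge\tfrac34\,j_0\,\mathrm{Var}(\eps_1'').\]
This proves the bound on the variance.

Next, $\P(W^2>c^2\log(ej))\le1/(3j)$ for every $j\ge1$. For $j\le j_0$ this follows from (\ref{eq:muj}), and for $j>j_0$ the probability is zero. For $t\ge1$, the choice $j=\lfloor e^{t-1}\rfloor$ gives $\P(W^2>c^2t)\le2e^{-t}$. Hence $\P(|W|>y)\le2\exp(-y^2/(2c^2))$ for all $y\ge0$. A variable with this tail bound is, after centering, sub-Gaussian with parameter $Cc$ \citep[Proposition~2.5.2 and Lemma~2.6.8]{vershynin}.
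\end{proof}

The following lemma places an arbitrary set of vectors inside a design that satisfies both assumptions. Its proof eliminates the columns in $S$ by projection, as in Lemma~2 of \citet{sh}.

\begin{lemma}\label{lem:design}
Assume (\ref{eq:range}). Let $\mathcal Z\subset\R^{d'}$ be non-empty, with $d'\le n-s-2$, $2|\mathcal Z|\le p-s$ and $\|z\|^2\le1-\nu$ for all $z\in\mathcal Z$. Then there exist
\begin{enumerate}
\item a design satisfying Assumptions~\ref{ass:comp} and~\ref{ass:pos} with $S=\{1,\ldots,s\}$,
\item a subvector $\tilde\eps$ of $\eps$ of length $d'$, and
\item a random variable $\zeta$, independent of $\tilde\eps$, with $\E\zeta^2=\sigma^2$ and $\P(\zeta\ge0)\ge1/2$,
\end{enumerate}
with the following property. Let $\beta^*_k=\beta_0$ for all $k\in S$, and put $A:=\|\hat\theta_N\|_1$. On the event $\sqrt m\|\eps\|<\beta_0\sqrt n$, there are weights $\omega_z\ge0$ with sum $A$ such that
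\begin{equation}\label{eq:reduced}
\Big\langle z,\ \tilde\eps-\sum_{z'\in\mathcal Z}\omega_{z'}z'\Big\rangle\le\frac A{m_0}-\frac\zeta{\sqrt{m_0}}\qquad\mbox{for all }z\in\mathcal Z .
\end{equation}
Moreover,
\begin{equation}\label{eq:massS}
b\|\hat\theta_S\|_1\ge\sqrt\nu\,A-\|v\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $w,e_0,e_1,\ldots,e_s$ be distinct coordinate vectors of $\R^n$. Identify $\R^{d'}$ with $d'$ of the other coordinates, and let $\tilde\eps$ be the noise in these coordinates. For $k\in S$ put $u_k=bw+ae_k$. The columns in $N$ are
\[ \sqrt\nu\,w+z\pm\sqrt{1-\nu-\|z\|^2}\;e_0,\qquad z\in\mathcal Z,\]
with both signs, and with repetitions to reach $p-s$ columns.

All columns have norm one, and their inner products with $w$ are at least $\sqrt\nu$. This gives Assumption~\ref{ass:pos}. For any $L'\ge0$ and any $\theta$ with $\|\theta_N\|_1\le L'\|\theta_S\|_1$, the coordinates $e_1,\ldots,e_s$ give
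\begin{equation}\label{eq:anyL}
s\|\mb U\theta\|^2\ge sa^2\|\theta_S\|^2\ge a^2\|\theta_S\|_1^2\ge\frac{a^2}{(1+L')^2}\|\theta\|_1^2 .
\end{equation}
For $L'=L$, this is Assumption~\ref{ass:comp}.

By (\ref{eq:m0}), the vector
\[ h:=\frac1{\sqrt{\nu m_0}}\Big(w-\frac ba\sum_{k=1}^se_k\Big)\]
has norm one. It spans the orthogonal complement of $u_1,\ldots,u_s$ in the span of $w,e_1,\ldots,e_s$. Put $\zeta=\ip h\eps$. Replacing $w,e_1,\ldots,e_s$ by their negatives if necessary, we have $\P(\zeta\ge0)\ge1/2$.

On the stated event, (\ref{eq:basic}) gives $\|\hat\theta\|_1\le\sqrt m\|\eps\|<\beta_0\sqrt n$, so $\hat\beta_k>0$ for all $k\in S$. By (\ref{eq:kkt}), the residual $\eps-v$ is orthogonal to $u_1,\ldots,u_s$. Since $\ip h{u_k}=m_0^{-1/2}$ for $k\in N$, we obtain
\[ \sqrt\nu\,\ip w{\eps-v}=\sqrt\nu\,\ip wh\,\ip h{\eps-v}=\frac\zeta{\sqrt{m_0}}-\frac A{m_0}.\]
Let $\omega_z$ be the sum of the $\hat\theta_k$ over the columns built from $z$. Averaging (\ref{eq:kkt}) over the two signs gives $\ip{\sqrt\nu\,w+z}{\eps-v}\le0$, which is (\ref{eq:reduced}). Finally, (\ref{eq:massS}) follows from $\|v\|\ge\ip wv=b\sum_{k\in S}\hat\theta_k+\sqrt\nu A$.
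\end{proof}

\begin{lemma}\label{lem:block}
Let $1\le d\le J$ be integers, and let $\tilde\eps=(\eps_1,\ldots,\eps_d)$. There is a set $\mathcal T$ of at most $J$ unit vectors in $\R^d$ with
\[ \E\max_{t\in\mathcal T}\ip t{\tilde\eps}^2\;\ge\;\frac1{15}\,\sup_{j\ge1}\ \mu_j\min\Big\{\frac dj,\ \frac{\log(eJ)}{\log(ej)}\Big\}.\]
\end{lemma}

\begin{proof}
We construct finitely many sets, and let $H$ be the largest value of the left-hand side among them. The $d$ coordinate vectors give $H\ge\mu_d$. For $j>d$ we have $\mu_j\le\lceil j/d\rceil\mu_d$, so the $j$-th term of the supremum is at most $2H$.

For $j\le d$, let $k$ be the integer part of $\min\{d/j,\log J/\log(5j)\}$. If $k\ge1$, take $k$ disjoint groups of $j$ coordinates. Take also a $1/2$-net of the unit sphere of $\R^k$ with at most $5^k$ points. Form all vectors obtained by choosing one coordinate in each group and placing a point of the net on the chosen coordinates. There are at most $(5j)^k\le J$ of them.

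Every $y\in\R^k$ has inner product at least $\|y\|/2$ with some point of the net. Choosing the largest $|\eps_i|$ in each group therefore shows that $H\ge k\mu_j/4$. Since also $H\ge\mu_d\ge\mu_j$, we have $H\ge(k+1)\mu_j/5$, including when $k=0$. Finally, $\log(5j)\le2\log(ej)$ implies
\[ \min\Big\{\frac dj,\frac{\log(eJ)}{\log(ej)}\Big\}\le1+2\min\Big\{\frac dj,\frac{\log J}{\log(5j)}\Big\}\le3(k+1).\]
So the $j$-th term is at most $15H$.
\end{proof}

The last two lemmata are needed only for the exact constant.

\begin{lemma}\label{lem:fine}
Let Assumptions~\ref{ass:comp} and~\ref{ass:pos} hold with $L=\nu^{-1/2}$, and suppose that $p-s>4s/\phi$. Put
\[ K:=\frac s{a^2}\Big(1-2\sqrt{\frac s{\phi(p-s)}}\Big)^{-2}.\]
Then every $\theta$ with $\theta_N\ge0$ satisfies
\[ \|\theta_S\|_1^2\le K\|\mb U\theta\|^2\qquad\mbox{and}\qquad\nu\|\theta_N\|_1^2\le(1+K-s)\|\mb U\theta\|^2 .\]
\end{lemma}

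\begin{proof}
We first show that
\begin{equation}\label{eq:pad}
\|\delta_S\|_1^2\le K\|\mb U\delta\|^2\qquad\mbox{whenever }\ \|\delta_N\|_1\le L\|\delta_S\|_1 .
\end{equation}
Averaging over random signs gives a vector $\pi$ supported on $N$ with $\|\pi\|_1=1$ and $\|\mb U\pi\|^2\le1/(p-s)$. By continuity, some $t\in[0,2L\|\delta_S\|_1]$ satisfies $\|\delta_N+t\pi\|_1=L\|\delta_S\|_1$. Assumption~\ref{ass:comp} for $\delta+t\pi$ gives
\[ \|\mb U\delta\|\ge\sqrt{\phi/s}\,(1+L)\|\delta_S\|_1-\frac{2L\|\delta_S\|_1}{\sqrt{p-s}}\ge K^{-1/2}\|\delta_S\|_1 ,\]
which is (\ref{eq:pad}). Averaging (\ref{eq:pad}) over sign vectors supported on $S$ shows that $K\ge s$. This settles the case $\theta_N=0$.

Let $\theta_N\ne0$. Put $u=\mb U\theta_N/\|\mb U\theta_N\|$ and $c_k=\ip u{u_k}$ for $k\in S$. Let $\mb V$ be the $n\times s$ matrix with columns $u_k-c_ku$. We identify $\R^s$ with the vectors supported on $S$. For $\alpha\in\R^s$ we have $\mb V\alpha=\mb U\delta$, where
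\[ \delta=\alpha-\ip c\alpha\,\theta_N/\|\mb U\theta_N\| .\]
By Assumption~\ref{ass:pos}, $\|\delta_N\|_1\le L|\ip c\alpha|\le L\|\alpha\|_1$. So (\ref{eq:pad}) gives
\begin{equation}\label{eq:V}
\|\alpha\|_1^2\le K\|\mb V\alpha\|^2\qquad\mbox{for all }\alpha\in\R^s .
\end{equation}
Since $\|\mb U\theta\|^2=\ip u{\mb U\theta}^2+\|\mb V\theta_S\|^2$, the first claim follows.

By (\ref{eq:V}), the matrix $\mb W=(\mb V^T\mb V)^{-1}$ exists, and each $z\in\{-1,1\}^s$ satisfies
\[ z^T\mb Wz=\sup_{\alpha\ne0}\frac{\ip z\alpha^2}{\|\mb V\alpha\|^2}\le K .\]
Also $W_{kk}\ge1/(\mb V^T\mb V)_{kk}=1/(1-c_k^2)$. Let the $z_k$ be independent random signs with means $c_k$. Then
\[ K\ge\E z^T\mb Wz=c^T\mb Wc+\sum_{k\in S}W_{kk}(1-c_k^2)\ge c^T\mb Wc+s .\]
Two applications of the Cauchy--Schwarz inequality now give
\begin{align*}
\sqrt\nu\,\|\theta_N\|_1\le\|\mb U\theta_N\|&=\ip u{\mb U\theta}-\ip c{\theta_S}\\
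&\le|\ip u{\mb U\theta}|+\sqrt{K-s}\,\|\mb V\theta_S\|\le\sqrt{1+K-s}\,\|\mb U\theta\| .\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:cramer}
Let $\tau$ be the smallest sub-Gaussian parameter of the noise, and let $0<\tau'<\tau$. There are integers $M\ge1$ and $j\ge2$ and a choice of sign such that independent copies $V_1,\ldots,V_j$ of $\pm(\eps_1+\cdots+\eps_M)/\sqrt M$ satisfy
\[ \E\max_{i\le j}V_i\ge\tau'\sqrt{2\log j}.\]
\end{lemma}

\begin{proof}
Let $\psi(t)=\log\E e^{t\eps_1}$, and fix $\tau_1\in(\tau',\tau)$. By the minimality of $\tau$, some $t\ne0$ has $\psi(t)>\tau_1^2t^2/2$. After changing the sign of the noise if necessary, $t>0$. At $y=\psi'(t)>0$, the Legendre transform of $\psi$ is
\[ I(y)=ty-\psi(t)<ty-\tau_1^2t^2/2\le y^2/(2\tau_1^2).\]
Choose $x\in(0,y)$ with $I(y)<x^2/(2\tau_1^2)$. The lower bound in Cram\'er's theorem \citep[Theorem~2.2.3]{dz}, applied to the open set $(x,\infty)$, gives
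\[ \liminf_{M\to\infty}\frac1M\log\P\big(V_1>x\sqrt M\big)\ge-I(y).\]
For $j=\lfloor\exp(Mx^2/(2\tau_1^2))\rfloor$ we thus have $j\,\P(V_1>x\sqrt M)\to\infty$, and so $\P(\max_iV_i>x\sqrt M)\to1$. Since $\max_iV_i\ge-|V_1|$, it follows that
\[ \E\max_{i\le j}V_i\ge(1-o(1))\,x\sqrt M-\sigma .\]
As $x\sqrt M\ge\tau_1\sqrt{2\log j}$, the claim holds for all large $M$.
\end{proof}

\end{document}
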